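# Two Bounds, Announced Late: The Price of Reusing a Quantizer under Separate Huber Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) showed that one small quantizer serves every Huber contamination bound in a test between two known finite laws, provided the hypotheses share the bound. We determine how far this extends when each hypothesis has its own bound and both are announced after encoding. The encoder must serve every pair of bounds that it could handle with about $n$ observations if it were told the pair.

In the worst case, a single channel needs $\Theta(n^{1/4})$ outputs for constant sample overhead. If the contaminant may change between observations, the optimal worst-case overhead of a schedule of $K$-output channels is $\Theta(1+n^{1/4}/K)$. With feedback it is $\Theta(\log(2+(\log n)/K))$, whether or not the contaminant changes. A one-bit encoder with feedback therefore pays a factor of order $\log\log n$ for not knowing the bounds.

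We also answer that paper's question about margins. For $n^{-1/2}\le\gamma\le1/32$, a relative margin $\gamma$ from the overlap boundary replaces $n^{1/4}$ by $\gamma^{-1/2}\log(en\gamma^2)$. Preserving feasibility alone, for $\gamma\le1/32$ and clean information at least a small value $J_0$, takes $\Theta(\gamma^{-1}\log(1/J_0))$ outputs in the worst case.

## 1 Introduction

Consider sensors that each send a short message about one observation. An analyst later decides between two laws $P$ and $Q$, allowing a contaminated fraction $\varepsilon_P$ under the first and $\varepsilon_Q$ under the second. The sensors know neither number. We ask how many extra observations this ignorance costs.

For $\varepsilon_P=\varepsilon_Q$, Anonymous (2027) constructs one channel with $O(1+\log(1/J))$ outputs that loses only a constant factor at every bound, where $J$ measures clean information. For separate bounds, that paper proves that preserving feasibility everywhere requires an output for each distinct likelihood ratio. It asks whether a margin from the overlap boundary lowers this cost.

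The two problems differ because common bounds are totally ordered. An encoder that knows the sample size can design for the largest common bound it can afford, and this covers all smaller ones. With separate bounds, the affordable pairs have a whole frontier of incomparable points. Each calls for its own likelihood-ratio threshold.

We find the worst-case cost of serving this frontier, up to absolute constants. For a sample budget $n$ and a relative margin $0\le\gamma\le1/32$, put

$$\bar\gamma=\max\{\gamma,n^{-1/2}\},\qquad \Lambda=\frac{\log(en\bar\gamma^2)}{\sqrt{\bar\gamma}},\qquad B=2+\frac{\log n}{K}. \tag{1}$$

The quantity $\Lambda$ equals $n^{1/4}$ without a margin and has order $\log n$ at a constant margin.

| Encoder | Contaminant | Optimal worst-case cost |
|---|---|---|
| One channel | fixed or changing | $\Theta(\Lambda)$ outputs for constant overhead |
| Schedule, $K$ outputs | changing | overhead $\Theta(1+\Lambda/K)$ |
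| Feedback, $K$ outputs | fixed or changing | overhead $\Theta(\log B)$ |

When the two laws are fully specified, feedback saves at most a constant factor (Kazemi et al., 2025). Here, for one bit and a changing contaminant, it reduces the overhead from $n^{1/4}$ to $\log\log n$. The reason is that the least-favorable laws for all pairs of bounds lie on one curve with monotone likelihood ratios, and feedback lets the encoder search this curve. All our lower bounds allow arbitrary randomized channels and use only contamination of the input.

## 2 Problem formulation and related work

Let $P\ne Q$ be laws on a finite alphabet, with no symbol null under both. As in Anonymous (2027), set

$$m=\frac{P+Q}2,\qquad z=\frac{P-Q}{P+Q},\qquad J=\sum_i m_iz_i^2,\qquad V=\mathrm{TV}(P,Q),$$

and $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Then $J\le h^2\le2J$ and $V^2\le J\le V$. We write $Uf=\sum_iU_if_i$. Logarithms are natural, and $c,C,n_0$ denote positive absolute constants.

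A *level* is a pair $\lambda=(\varepsilon_P,\varepsilon_Q)\in[0,1)^2$. With $a=1-\varepsilon_P$ and $b=1-\varepsilon_Q$, its Huber classes consist of the laws $U\ge aP$ and the laws $W\ge bQ$. The level is *feasible* if these classes are disjoint. A channel *keeps it feasible* if their images are disjoint. It has *margin* $\gamma$ if $\lambda/(1-\gamma)$ is a feasible level.

Contamination is *iid* if all observations are drawn independently from one member of the true class. It is *drifting* if the conditional law of each observation, given the past, may be any member of that class.

A protocol passes observation $t\le N$ through a privately randomized channel $T_t$ with at most $K$ outputs. In a *schedule*, the channels are fixed beforehand. With *feedback*, $T_t$ may depend on the earlier messages. The channels may depend on $P,Q,n,\gamma$, but only the decoder learns $\lambda$. The protocol *serves* $\lambda$ if some decoder has both worst-case errors at most $1/4$.

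Define

$$\mathcal I_\lambda(P,Q)=\min_{U\ge aP,\;W\ge bQ}h^2(U,W),\qquad \mathcal I^K_\lambda=\max_{T:\ \le K\text{ outputs}}\mathcal I_\lambda(TP,TQ).$$

Let $n_\lambda^K$ be the sample size needed by a $K$-output protocol that is told $\lambda$. With or without feedback, and in either contamination model, Appendix A gives

$$1/(4\mathcal I_\lambda^K)\le n^K_\lambda\le\lceil3/\mathcal I^K_\lambda\rceil. \tag{2}$$

We therefore ask one protocol to serve all of

$$\mathcal L_K(n,\gamma)=\{\lambda:\ \mathcal I^K_\lambda\ge1/n,\ \lambda\text{ has margin }\gamma\},$$

and we call $N/n$ its *overhead*. For common bounds, a doubling argument makes the overhead constant.

**Proposition 1 (Common bounds).** *For every $P,Q$ and $K\ge2$, one infinite schedule serves each feasible level $\lambda=(\varepsilon,\varepsilon)$ within its first $48\,n_\lambda^K$ observations, under drifting contamination.*

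On the geometric family with $L$ scales in Anonymous (2027), a level-specific bit is within a constant factor of raw testing (Theorem 3 there). Proposition 1 thus improves the $O(L)$ overhead of that paper's one-bit schedule to $O(1)$.

**Known bounds.** Huber (1965) found the least-favorable pair, and Veeravalli et al. (1994) used such pairs in decentralized detection. Likelihood-ratio quantizers are optimal for a fixed pair of laws (Tsitsiklis, 1993). We use the following result as a black box (Pensia et al., 2023, Corollary 3.4; see also Bhatt et al., 2019). For any finite laws $U\ne W$ and any $K\ge2$, some $K$-output channel satisfies

$$h^2(TU,TW)\ge\frac{c\,h^2(U,W)}{\max\{1,\ K^{-1}\log(4/h^2(U,W))\}}. \tag{3}$$

**Unknown bounds.** The closest work is Anonymous (2027). We borrow its row-space criterion for feasibility and its idea of binning by geometrically growing mass. Rounding the announced bounds does not solve our problem, because small changes in a bound can change the sample complexity polynomially (Vallinayagam et al., 2026). Our finer cuts use the classical inverse-square error of polygonal approximation (Rote, 1992). The same rate governs the additive loss of mutual information for binary inputs (Kartowsky & Tal, 2017).

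**Search and interaction.** Weighted-median queries are a standard tool in noisy binary search (Burnashev & Zigangirov, 1974; Karp & Kleinberg, 2007; Gretta & Price, 2023). We adapt them to answers that are reliable on only one side of the target. Our feedback lower bound uses a per-channel information budget in the spirit of Acharya et al. (2020).

## 3 Fixed encoders at every pair of bounds

Without feedback, the cost is governed by $\Lambda$.

**Theorem 2 (No feedback).** *Let $n\ge n_0$, $K\ge2$ and $0\le\gamma\le1/32$.*

*(a) For every $P,Q$, one channel $T$ with at most $C\Lambda$ outputs satisfies*

$$\mathcal I_\lambda(TP,TQ)\ge\mathcal I_\lambda(P,Q)/4608$$

*at every level with margin $\gamma$ and $\mathcal I_\lambda(P,Q)\ge1/n$. A $K$-output schedule of length at most $Cn(1+\Lambda/K)$ serves all these levels under drifting contamination. They include all of $\mathcal L_K(n,\gamma)$.*

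*(b) Some pair $P,Q$ has $M\ge c\Lambda$ levels in $\mathcal L_2(n,\gamma)$ of which any $K$-output channel keeps at most $K-1$ feasible. A $K$-output schedule that serves all $M$ under drifting contamination has length at least $cn(1+\Lambda/K)$. For $\gamma=0$, the pair has $J\ge2^{-13}$.*

On the pair in (b), a single channel with at most $M$ outputs fails at some level for every sample size, even under iid contamination. Yet each of these levels is easy for a suitable bit.

**Encoder construction.** Arrange the symbols in decreasing order of $z$, as consecutive subintervals of $[0,1]$ with lengths $m_i$. Replace an observation by a uniform point $\xi$ of its interval. The encoder reports the position of $\xi$ among a fixed set of *cuts*. We view $z$ as a nonincreasing step function on $[0,1]$.

First cut at $2^{-l}$ and $1-2^{-l}$ for $1\le l\le\lceil\log_2(16n)\rceil$. Call the resulting intervals *bands*. Leave the two end bands alone, and subdivide every other band according to its width $w$.

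- **Rule A, for $nw\bar\gamma^2\le1$.** Take $k=\lceil11(nw)^{1/4}\rceil$. Cut the band into $k$ equal parts. Also cut wherever $\arcsin z$ crosses a multiple of $\pi/k$.
- **Rule B, otherwise.** Here $\bar\gamma=\gamma$. Take $k=\lceil4/\sqrt\gamma\rceil$. Cut the band into $k$ equal parts. Also divide the range of $z$ on the band into $k$ equal parts, and cut wherever $z$ crosses a division.

Rule A uses $O(\log n+\bar\gamma^{-1/2})$ cuts, by a geometric sum. Rule B applies to $O(\log(en\bar\gamma^2))$ bands. Since $\log n=O(\Lambda)$, there are $O(\Lambda)$ cuts in total.

The exponent $1/4$ has a simple source. With $n$ observations, a probability gap of order $n^{-1/2}$ is detectable. A threshold misplaced by $\Delta$ loses order $\Delta^2$ of that gap, so thresholds must be spaced $n^{-1/4}$ apart. Appendix B proves that the cuts suffice. Appendix C shows, by a rank argument, that no channel can do better.

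The margin question of Anonymous (2027) concerns feasibility with no sample budget. In that form it has the following answer, proved in Appendix F.

**Proposition 3 (Feasibility under a margin).** *Let $0<\gamma\le1/32$. For every $P,Q$, a channel with at most $2+2\gamma^{-1}\log(2/J)$ outputs keeps every level with margin $\gamma$ feasible. For each $0<J_0\le10^{-3}$, some pair with $J\ge J_0$ requires $c\gamma^{-1}\log(1/J_0)$ outputs.*

## 4 The cost of reuse with feedback

Feedback removes most of the cost, and the remainder can be determined for every $K$.

**Theorem 4 (Feedback).** *Let $n\ge n_0$, $K\ge2$ and $B=2+(\log n)/K$.*

*(a) For every $P,Q$, a $K$-output protocol with feedback and at most $Cn\log B$ observations serves all of $\mathcal L_K(n,0)$ under drifting contamination.*

*(b) For some $P,Q$, every $K$-output protocol with feedback that serves all of $\mathcal L_K(n,1/32)$ under iid contamination needs at least $cn\log B$ observations. For the same task, every schedule needs at least $cnB$.*

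Take $K=\lceil\log n\rceil$. By (3), raw information $1/n$ implies $\mathcal I_\lambda^K\ge c/n$, so part (a) serves every such level with $O(n)$ observations. Feedback thus restores a logarithmic alphabet with constant overhead, without any margin.

**The least-favorable curve.** For $\tau\in[-1,1]$, define

$$H_\tau=\frac{\max\{(1-\tau)P,\,(1+\tau)Q\}}{Z(\tau)}=\max\{a(\tau)P,\ b(\tau)Q\}, \tag{4}$$

where $Z(\tau)$ normalizes, $a(\tau)=(1-\tau)/Z(\tau)$ and $b(\tau)=(1+\tau)/Z(\tau)$. The function $a(\cdot)$ is continuous and nonincreasing from $1$ to $0$. The function $b(\cdot)$ is continuous and nondecreasing from $0$ to $1$.

For $\sigma<\tau$, write $[\sigma,\tau]$ for the level with $a=a(\sigma)$ and $b=b(\tau)$. Every feasible level has this form. Indeed, suitable $\sigma$ and $\tau$ exist by continuity, and $\sigma\ge\tau$ would put $H_\sigma$ in both classes. Huber's least-favorable pair for this level is $(H_\sigma,H_\tau)$.

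**Searching the curve.** The $P$-class of a level depends only on its left endpoint, and the $Q$-class only on its right endpoint. A test at one level therefore gives evidence about others. The answer $Q$ counts against $P$ at all levels further left, and the answer $P$ counts against $Q$ at all levels further right.

We divide the curve into cells that each take order $n$ observations to test. Monotone likelihood ratios and (3) show that testing across $k$ cells takes only $O(nB/k)$ observations. Narrowing the search to $O(B)$ cells thus costs $O(n)$ in total. The remaining $O(\log B)$ comparisons cost $O(n)$ each (Appendix D).

For the lower bound, we place order $B$ levels on disjoint ranges of evidence scales. A successful protocol must concentrate its effort on the relevant range, so it must first gather order $\log B$ nats about which range that is. Each message supplies only $O(1/n)$ (Appendix E).

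## 5 Scope and limitations

The bound $\Omega(n\Lambda/K)$ for schedules uses a contaminant that depends on the observation index. For schedules under iid contamination, we show only that the worst-case overhead lies between $cB$ and $C(1+\Lambda/K)$. The single-channel and feedback bounds are tight in both models.

Our feedback protocol uses $O(\log n)$ rounds, and we do not determine the least possible number. The nominal laws are known and finite. Each error guarantee concerns a level chosen independently of the data. Constants have not been optimized.

## A Huber geometry with two bounds

### A.1 Tests at a known level

This subsection collects classical facts in the form we need. Write $A=1-h^2/2$ for the Hellinger affinity. Let

$$d_K(\sigma,\tau)=\max_{T:\ \le K\text{ outputs}}h(TH_\sigma,TH_\tau).$$

This is a continuous pseudometric on $[-1,1]$.

Fix $\lambda=[\sigma,\tau]$, and let $z'$ be $z$ clipped to $[\sigma,\tau]$. The maximum in (4) selects $P$ where $z\ge\tau$ and $Q$ where $z\le\tau$. Hence

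$$\frac{H_\sigma}{H_\tau}=\frac ab\cdot\frac{1+z'}{1-z'}. \tag{5}$$

Also, every set $S=\{z>\zeta\}$ with $\sigma\le\zeta<\tau$ satisfies

$$H_\sigma(S)=aP(S),\qquad H_\tau(S^c)=bQ(S^c). \tag{6}$$

**Lemma 5.** *We have $\mathcal I^K_\lambda=d_K^2(\sigma,\tau)$. There are a $K$-output channel $T$ and a score $\rho$ with values in $[0,\infty]$ such that*

$$\mathbb E_U\rho\le1-\mathcal I^K_\lambda/2,\qquad \mathbb E_W\rho^{-1}\le1-\mathcal I^K_\lambda/2$$

*for all output laws $U\ge aTP$ and $W\ge bTQ$. The same holds for the identity channel, with $\mathcal I_\lambda(P,Q)=h^2(H_\sigma,H_\tau)$ in place of $\mathcal I^K_\lambda$.*

*Proof.* For any channel,

$$2A(TH_\sigma,TH_\tau)=\inf_{\rho>0}\sum_{i,y}T(y\mid i)\big(\rho_yH_\sigma(i)+H_\tau(i)/\rho_y\big).$$

For fixed $\rho$, it is best to send each $i$ to a minimizing $y$. Break ties by least $\rho_y$ and then by least index. By (5), this partitions the values of $z'$ into intervals. There are finitely many such partitions, so one of them attains $d_K$. Call it $T$.

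The score $\rho=\sqrt{TH_\tau/TH_\sigma}$ is nonincreasing in $z'$. By (6), $U$ is stochastically larger than $TH_\sigma$ in this order, and $W$ is stochastically smaller than $TH_\tau$. Both expectations are therefore at most $1-d_K^2/2$. Cauchy–Schwarz gives $A(U,W)\le1-d_K^2/2$, so $\mathcal I^K_\lambda\ge d_K^2$.

The reverse inequality holds because $H_\sigma$ and $H_\tau$ belong to the input classes. The argument for the identity channel is the same. ∎

Suppose observation $t$ has such a score $\rho_t$, with information $\mathcal I_t$. Decide $Q$ when the product of the scores exceeds one. Successive conditioning and Markov's inequality bound both errors, under drifting contamination, by

$$\exp\Big(-\tfrac12\sum\nolimits_t\mathcal I_t\Big). \tag{7}$$

This proves the upper bound in (2).

For the lower bound, use iid inputs from $H_\sigma$ and $H_\tau$. Conditioning on earlier messages shows that the two transcripts have affinity at least $(1-d_K^2/2)^N$, as in Kazemi et al. (2025). A successful test requires $1/4\le\mathrm{TV}^2\le h^2\le Nd_K^2$.

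*Proof of Proposition 1.* For common bounds, $\mathcal I^K_\lambda$ is continuous and nonincreasing in $\varepsilon$. Divide time into blocks of lengths $2^j$, $j\ge0$. In block $j$, use the channel of Lemma 5 for the largest common bound with $\mathcal I^K\ge3\cdot2^{-j}$, if there is one.

Given $\lambda$, take the least $j$ with $\mathcal I^K_\lambda\ge3\cdot2^{-j}$. The classes are nested, so that block serves $\lambda$ by (7). It ends before time $2^{j+1}\le12/\mathcal I_\lambda^K\le48n_\lambda^K$. ∎

### A.2 Gaps and feasibility

For a function $f$ with values in $[0,1]$, define its *gap* by

$$G_\lambda(f)=aPf+bQ(1-f)-1.$$

We use the following form of the row-space criterion of Anonymous (2027).

**Lemma 6.** *If $T$ keeps $\lambda$ feasible, then its row space contains a $[0,1]$-valued $f$ with $G_\lambda(f)>0$.*

*Proof.* Strictly separate the two compact convex images. This gives a nonconstant $f$ in the row space with $\min_UUf>\max_WWf$. The row space contains the constants, so we may rescale $f$ to have minimum $0$ and maximum $1$. The two extremes are then $aPf$ and $bQf+1-b$. ∎

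In the coordinates of Section 3, put $\Phi(x)=\int_0^xz$. This function is concave, is positive on $(0,1)$, and has maximum $V/2$. It satisfies $\Phi(x)\le\min(x,1-x)$. The event $\{\xi\le x\}$ has probability at least $u(x)$ in the $P$-class and at most $v(x)$ in the $Q$-class, where

$$u(x)=a(x+\Phi(x)),\qquad 1-v(x)=b(1-x+\Phi(x)).$$

Its gap is the concave function

$$G_\lambda(x)=u(x)-v(x)=(a+b)\Phi(x)-\varepsilon_Px-\varepsilon_Q(1-x).$$

The maximum gap is $\sum_i\max(aP_i,bQ_i)-1$, which is positive exactly when $\lambda$ is feasible. Since the gap is affine in $\lambda$,

$$G_{(1-\gamma)\lambda}=(1-\gamma)G_\lambda+2\gamma\Phi. \tag{8}$$

**Levels as lines.** To a line $\ell(x)=\alpha x+\beta(1-x)$ with $\alpha,\beta\ge0$ and $\alpha+\beta<1$, associate the level $2(\alpha,\beta)/(1+\alpha+\beta)$. At this level $1<a+b\le2$, and

$$\frac{G_\lambda(f)}{a+b}=\sum_im_i(z_i-\zeta)f_i-\ell(0), \tag{9}$$

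where $\zeta$ is the slope of $\ell$.

For $0<\theta<1$, replacing $\ell$ by $(1-\theta)\ell$ multiplies the level by

$$1-\frac{\theta}{1+(1-\theta)(\alpha+\beta)}<1-\frac\theta2.$$

Together with (8), this shows:

$$\text{if }\Phi(x)\ge\ell(x)\text{ for some }x\in(0,1),\text{ then }(1-\theta)\ell\text{ has margin }\theta/2. \tag{10}$$

### A.3 From gaps to information

Let $\Gamma(y,y')=\min(y,y')\min(1-y,1-y')$. This is the covariance of two nested events with probabilities $y$ and $y'$.

**Lemma 7.** *Let $U,W$ be laws and let $S_j$ be events with $W(S_j)\le v_j\le u_j\le U(S_j)$. Put $y_j=(u_j+v_j)/2$. For all weights $\nu_j\ge0$,*

$$\Big(\sum_j\nu_j(u_j-v_j)\Big)^2\le4h^2(U,W)\sum_{j,k}\nu_j\nu_k\Gamma(y_j,y_k).$$

*Proof.* A convex combination $f$ of $\mathbf 1_{S_j}$ and a constant in $[0,1]$ has $(Uf,Wf)=(u_j,v_j)$. Let $\Psi$ be the function $\Phi$ formed from the pair $(U,W)$. The Neyman–Pearson lemma and $\Psi(1)=0$ give

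$$\frac{u_j-v_j}2\le\Psi(y_j)=\int_0^1(\mathbf 1\{s\le y_j\}-y_j)\Psi'(s)\,ds.$$

Sum with weights $\nu_j$, apply Cauchy–Schwarz, and use $\int(\Psi')^2=J(U,W)\le h^2(U,W)$. ∎

We call the double sum the *energy* of the weights.

## B Proof of Theorem 2(a)

Fix $\lambda=[\sigma,\tau]$ with margin $\gamma$ and $\mathcal I_\lambda(P,Q)\ge1/n$. Write $G=G_\lambda$, and let $x^*$ attain its maximum $G^*$.

**Lemma 8 (A cut near the peak).** *Suppose $x^*$ lies in a non-end band of width $w$, and $G^*>\frac18\sqrt{abw/n}$. Then the closed band contains a cut at which $G\ge G^*/3$.*

*Proof.* We may assume that $x^*$ is interior to a piece between consecutive cuts. The piece has length at most $w/k$. We have

$$G'=(a+b)(z-\zeta),\qquad \zeta=\frac{b-a}{a+b},$$

so $\zeta$ lies between the extreme values of $z$ on the piece.

*Rule A.* If $\zeta\ge0$, move from $x^*$ to the left end of the piece. Concavity of the sine on $[0,\pi/2]$ gives $|z-\zeta|\le\pi\sqrt{1-\zeta^2}/k$ along the way. If $\zeta<0$, move right, with the same bound. Since $(a+b)\sqrt{1-\zeta^2}=2\sqrt{ab}$, the loss in $G$ is at most

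$$\frac{2\pi\sqrt{ab}\,w}{k^2}\le\frac{2\pi}{121}\sqrt{abw/n}\le G^*/2.$$

*Rule B.* By symmetry, take the band to be $[w,2w]$ with $w\le1/4$. The margin and (8) give a point $x'$ with $G(x')\ge2\gamma\Phi(x')\ge0$. If $x'<w/2$, concavity gives $G(w)\ge G^*/3$. If $x'>3w$, it gives $G(2w)\ge G^*/2$.

Otherwise, concavity of $\Phi$ gives $\Phi(x')\ge\Phi(w)/3$, and so $G^*\ge\frac23\gamma\Phi(w)$. Inside the band,

$$\frac{\Phi(w)}w\ge z(x)\ge-\frac{\Phi(x)}{1-x}\ge-4\Phi(w)\ge-\frac{\Phi(w)}w.$$

Thus $z$ varies by at most $2\Phi(w)/(wk)$ on the piece. Moving to either end loses at most $4\Phi(w)/k^2\le\gamma\Phi(w)/4\le G^*/2$. ∎

**The raw score.** Let $z^*$ and $J^*$ be the contrast and information of the pair $(H_\sigma,H_\tau)$. Then $J^*\ge\mathcal I_\lambda(P,Q)/2\ge1/(2n)$. By (5), there is a finite expansion

$$z^*=\text{constant}+\sum_x\nu_x\mathbf 1\{\xi\le x\},\qquad \nu_x>0,\quad\sum_x\nu_x\le2,$$

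whose events are of the type in (6). Their probabilities under the two laws are exactly $u(x)\ge v(x)$.

Put $y=(u+v)/2$. The means of $z^*$ under the two laws differ by $2J^*$, and its variance under their average is $J^*$. Hence

$$\sum_x\nu_xG(x)=2J^*,\qquad\sum_{x,x'}\nu_x\nu_{x'}\Gamma(y(x),y(x'))=J^*. \tag{11}$$

Wherever $G(x)\ge0$, the formulas for $u$ and $v$ also give

$$ax/2\le y(x)\le2ax,\qquad b(1-x)/2\le1-y(x)\le2b(1-x). \tag{12}$$

**Rounding to cuts.** Assign $x^*$ and each weighted point to one band containing it. We move or discard the weights as follows.

1. Discard the weights in the end bands. There $G\le2\Phi\le1/(8n)$, so the first sum in (11) loses at most $1/(4n)\le J^*/2$.
2. Suppose $x^*$ belongs to a non-end band of width $w$. If Lemma 8 applies, move the band's weights to the cut it provides. Otherwise discard them. By (12), $\Gamma\ge abw/8$ among these points, so their total weight is at most $\sqrt{8J^*/(abw)}$. Discarding them loses at most $\frac18\sqrt{8J^*/n}\le J^*/2$.
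3. In each remaining band, move the weights to the endpoint nearer $x^*$. By concavity, this does not decrease $G$.

The new weights $\hat\nu$ sit on cuts where $G\ge0$, and $\sum_x\hat\nu_xG(x)\ge J^*/3$. Each move stays within a non-end band. By (12), it increases each of $y$ and $1-y$ by a factor of at most $8$. The energy of $\hat\nu$ is therefore at most $64J^*$.

**Sharing the cuts among channels.** Partition the cuts into groups in any way. Let $T_l$ report the position of $\xi$ among the cuts of group $l$, and let $\mathcal E_l$ be the energy of that group's weights. Since $\Gamma\ge0$, we have $\sum_l\mathcal E_l\le64J^*$. Lemma 7 gives

$$J^*/3\le\sum_l2\sqrt{\mathcal E_l\,\mathcal I_\lambda(T_lP,T_lQ)}.$$

By Cauchy–Schwarz,

$$\sum_l\mathcal I_\lambda(T_lP,T_lQ)\ge J^*/2304\ge\mathcal I_\lambda(P,Q)/4608.$$

A single group gives the first claim.

For the schedule, use $O(1+\Lambda/K)$ groups of at most $K-1$ cuts, and cycle through them $\lceil3\cdot4608\,n\rceil$ times. Apply the identity version of Lemma 5 to each pair $(T_lP,T_lQ)$, using the score $1$ when its classes overlap. Then (7) bounds both errors by $e^{-3/2}<1/4$. ∎

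## C Proof of Theorem 2(b)

**The family.** Fix $0<\eta\le1$ and an integer $M\ge1$. Put

$$s_0=0,\qquad s_j=\tfrac12(1+\eta)^{j-M}\ \ (1\le j\le M),\qquad s_{M+1}=1,$$

and let $\kappa=s_1/8$ and $\theta=\eta^2/16$. On the symbols $1,\dots,M+1$, define $P=m(1+z)$ and $Q=m(1-z)$ by

$$m_i=s_i^2-s_{i-1}^2,\qquad z_i=\frac\kappa{s_{i-1}+s_i}\ \ (i\le M),\qquad z_{M+1}=-\frac{2\kappa}3.$$

Then $\sum_im_iz_i=0$, $|z_i|\le\kappa/s_i\le1/8$, and $\Phi(s_j^2)=\kappa s_j$ for $j\le M$. So $\Phi$ interpolates $\kappa\sqrt x$ on $[0,1/4]$. For $\eta=1$, this is a one-sided version of the geometric family of Anonymous (2027), at its excluded endpoint $\alpha=2$.

Let $\lambda_j$ be the level of the lowered tangent

$$\ell_j(x)=(1-\theta)\frac\kappa2\Big(s_j+\frac x{s_j}\Big),\qquad 1\le j\le M.$$

It has margin $\eta^2/32$ by (10). Its bounds satisfy $\varepsilon_P\le2\kappa/s_j\le1/4$ and $\varepsilon_Q\le\kappa s_j\le1/4$.

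The set $S_j=\{1,\dots,j\}$ has gap $g_j=(a+b)\theta\kappa s_j$ and $u=aP(S_j)\le2s_j^2$. Its indicator bit gives

$$\mathcal I^{K}_{\lambda_j}\ge(\sqrt u-\sqrt{u-g_j})^2\ge\frac{g_j^2}{4u}\ge\frac{\theta^2\kappa^2}8\qquad(K\ge2). \tag{13}$$

**Each feasible level uses one dimension.** Let $\zeta_j$ be the slope of $\ell_j$. For $i\le M$,

$$\frac{\zeta_j}{z_i}=(1-\theta)\frac{s_{i-1}+s_i}{2s_j}.$$

This is at most $1-\eta/4$ for $i\le j$, and at least $1+\eta/4$ for $j<i\le M$. Also $z_{M+1}<0<\zeta_j$. Thus $z_i>\zeta_j$ exactly on $S_j$, and for every $i$,

$$m_i|z_i-\zeta_j|\ge\frac\eta4m_i|z_i|=\frac{\eta\kappa}4(s_i-s_{i-1})\ge2\theta\kappa s_i. \tag{14}$$

Suppose $T$ keeps $\lambda_j$ feasible. Take $f$ from Lemma 6 and write $e=f-\mathbf 1_{S_j}$. By (9) and (14),

$$0<\frac{G_{\lambda_j}(f)}{a+b}=\theta\kappa s_j-\sum_im_i|z_i-\zeta_j||e_i|,\qquad\text{so}\qquad\sum_is_i|e_i|<\frac{s_j}2.$$

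Consider the linear map $Df=(s_k(f_k-f_{k+1}))_{k\le M}$. It sends $\mathbf 1_{S_j}$ to $s_j$ times the $j$th unit vector. Moreover, $\|De\|_1\le2\sum_is_i|e_i|<s_j$.

Hence $Df/s_j$ is at $\ell_1$-distance less than one from the $j$th unit vector. For distinct $j$, these vectors are linearly independent by strict diagonal dominance. The row space of $T$ contains the constants, which $D$ annihilates, so its image has dimension at most $K-1$. At most $K-1$ of the levels are kept feasible.

**A close admissible pair.** At level $\lambda_j$, set

$$U_j=\max(aP,bQ)-g_j\,m(\cdot\mid S_j^c),\qquad W_j=\max(aP,bQ)-g_j\,m(\cdot\mid S_j). \tag{15}$$

Both have total mass one. By (14),

$$|aP_i-bQ_i|=(a+b)m_i|z_i-\zeta_j|\ge2g_js_i/s_j.$$

Both conditional masses in (15) are at most $s_i/s_j$ at symbol $i$. Hence $U_j\ge aP$ and $W_j\ge bQ$. Since $U_j+W_j\ge m$,

$$h^2(U_j,W_j)\le\sum_i\frac{(U_j(i)-W_j(i))^2}{m_i}=\frac{g_j^2}{s_j^2(1-s_j^2)}\le6\theta^2\kappa^2. \tag{16}$$

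**Parameters.** Take $\eta=\min\{1,64\sqrt{\bar\gamma}\}$, so that the margin is at least $\gamma$. Let $M$ be the largest integer with

$$\theta^2\kappa^2/8=2^{-19}\eta^4(1+\eta)^{2-2M}\ge1/n.$$

By (13), every $\lambda_j$ lies in $\mathcal L_2(n,\gamma)$. For $n\ge n_0$, maximality gives

$$M\ge\frac{\log\min\{2^{-19}n,\ 32n\bar\gamma^2\}}{2\eta}\ge c\Lambda.$$

It also bounds (16) by $192/n$. When $\gamma=0$, we have $(1+\eta)^{2M-2}\le32$, so $J\ge V^2=\kappa^2\ge2^{-13}$.

**Schedules.** In a schedule of length $N$, some $\lambda_j$ is kept feasible at no more than $N\min\{1,K/M\}$ indices. At those indices use $U_j$ and $W_j$. At every other index, use admissible laws whose images coincide. Draw the observations independently. A successful test then requires

$$\frac14\le\frac{192N}n\min\{1,K/M\},$$

which gives $N\ge cn(1+\Lambda/K)$. ∎

## D Proof of Theorem 4(a)

**Cells.** Put $\delta=1/(9n)$ and $\tau_0=-1$. As long as possible, let $\tau_i$ be the first point after $\tau_{i-1}$ with $d_K^2(\tau_{i-1},\tau_i)=\delta$. By (4),

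$$d_K^2(\sigma,\tau)\le\|H_\sigma-H_\tau\|_1\le|a(\sigma)-a(\tau)|+|b(\sigma)-b(\tau)|.$$

The construction therefore ends after $M$ steps, with $M\delta\le2$. Call the levels $[\tau_{i-1},\tau_i]$ *cells*.

Shrinking an interval enlarges its classes, so it cannot increase $d_K$, by Lemma 5. An interval that contains no cell is covered by two adjacent pieces of the partition, counting the leftover piece $[\tau_M,1]$. It therefore has $d_K\le2\sqrt\delta<n^{-1/2}$.

Consequently, each level in $\mathcal L_K(n,0)$ contains a cell, and its classes lie inside those of the cell. It suffices to produce a verdict for every cell, each with both errors at most $1/4$.

**Information grows across cells.** Let $\sigma<\tau<\upsilon$. By (5), $\sqrt{H_\sigma/H_\tau}$ is nondecreasing in $z$, and $\sqrt{H_\upsilon/H_\tau}$ is nonincreasing. Chebyshev's association inequality under $H_\tau$ gives

$$A(H_\sigma,H_\upsilon)\le A(H_\sigma,H_\tau)\,A(H_\tau,H_\upsilon).$$

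Iterating, and using $k\delta\le2$, we obtain

$$h^2(H_{\tau_i},H_{\tau_{i+k}})\ge2(1-e^{-k\delta/2})\ge k\delta/2.$$

By (3), there is an absolute constant $c_1>0$ with

$$d_K^2(\tau_i,\tau_{i+k})\ge\frac{c_1k}{nB}. \tag{17}$$

**Coarse stage.** Maintain a consecutive run of $q$ active cells, initially all $M$. While $q\ge4B$, let $k=\lfloor q/3\rfloor$. Test the level spanned by the middle $q-2k$ cells, using Lemma 5 and $\lceil C_1n\sqrt{B/q}\rceil$ new observations.

- If the answer is $Q$, give the first $k$ active cells the verdict $Q$ and deactivate them.
- If the answer is $P$, give the last $k$ active cells the verdict $P$ and deactivate them.

The $P$-classes of the first $k$ cells lie in the tested $P$-class. The $Q$-classes of the last $k$ cells lie in the tested $Q$-class. By (7) and (17), any fixed cell receives a wrong verdict at this step with probability at most

$$\exp\Big(-\frac{c_1C_1}6\sqrt{q/B}\Big)\le\frac6{c_1C_1}\sqrt{B/q}.$$

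The successive values of $q$ are deterministic. Since $q\ge8$, each is at most $3/4$ of its predecessor. Thus $\sum\sqrt{B/q}=O(1)$. For a large enough constant $C_1$, this stage uses $O(n)$ observations and has total error at most $1/8$ for each cell.

**Fine stage.** Fewer than $4B$ cells remain. A *query* at cell $j$ runs its test on $\lceil90n\rceil$ new observations, which gives error at most $e^{-5}<0.01$. Conditionally on the past, the following bounds hold.

- Under the $P$-class of cell $i$, a query at any $j\ge i$ answers $Q$ with probability at most $0.01$.
- Under the $Q$-class of cell $i$, a query at any $j\le i$ answers $P$ with probability at most $0.01$.

Each active cell keeps two numbers $E_i^P$ and $E_i^Q$, both initially one. They record evidence against $P$ and against $Q$. After a query at $j$, update them as follows.

- For $i\le j$, multiply $E^P_i$ by $10$ if the answer is $Q$, and by $0.9$ otherwise.
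- For $i\ge j$, multiply $E^Q_i$ by $10$ if the answer is $P$, and by $0.9$ otherwise.

Since $0.01\cdot10+0.9\le1$, the process $E_i^P$ is a supermartingale under the $P$-class of cell $i$. The same holds for $E_i^Q$ under its $Q$-class.

Give cell $i$ the weight $1/(E_i^PE_i^Q)$, and always query a weighted median $j$. If the answer is $Q$, the cells $i\le j$, which hold at least half the weight, have their weights multiplied by at most $1/9$. The other weights are multiplied by $10/9$. The answer $P$ is symmetric. Whatever the answer, the total weight is multiplied by at most $11/18$.

After $\lceil\log(256B)/\log(18/11)\rceil$ queries, every active cell has $E_i^PE_i^Q\ge64$. Give it the verdict $Q$ if $E_i^P\ge8$. Otherwise $E_i^Q\ge8$, and we give it the verdict $P$. Markov's inequality bounds either error by $1/8$.

Together, the two stages have error at most $1/4$ and use $O(n\log B)$ observations. ∎

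## E Proof of Theorem 4(b)

If $B$ is below a fixed large constant, take a binary pair with $h^2(P,Q)=1/n$. Its clean level belongs to $\mathcal L_K(n,1/32)$ and needs $n/4$ observations, which proves both claims. Assume from now on that $B$ is large.

**Block levels.** Use the family of Appendix C with $\eta=1$, so that $\theta=1/16$ and $\kappa=2^{-M-3}$. Let $M$ be the largest integer with $(K-1)\kappa^2\ge6144/n$. Then $M\ge c\log n$ and $K\kappa^2\le C/n$.

Choose $M'=\lfloor M/(K-1)\rfloor\ge cB$ disjoint blocks of $K-1$ consecutive indices. For a block $\mathcal B$, let $\lambda_{\mathcal B}$ be the coordinatewise minimum of the levels $\lambda_j$, $j\in\mathcal B$. It has margin $1/32$.

Consider the $K$-output channel that reveals all the events $S_j$, $j\in\mathcal B$. Apply Lemma 7 with the bounds $u_j,v_j$ of level $\lambda_j$ and with weights $1/s_j$. The weighted sum of gaps is at least $(K-1)\kappa/16$. Since $y_j\le2s_j^2$, the energy is at most $2\sum_{j,k\in\mathcal B}2^{-|j-k|}\le6(K-1)$. Hence

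$$\mathcal I^K_{\lambda_{\mathcal B}}\ge(K-1)\kappa^2/6144\ge1/n,$$

and the protocol must serve every block level.

From (15), take $U_{\mathcal B}=U_{j'}$, where $j'\in\mathcal B$ minimizes $\varepsilon_P$. Take $W_{\mathcal B}=W_{j''}$, where $j''\in\mathcal B$ minimizes $\varepsilon_Q$. These laws are admissible at $\lambda_{\mathcal B}$.

**Pointwise estimates.** Let $F_j$ equal $P$ on $S_j$ and $Q$ elsewhere. By (15) and the bounds on $\varepsilon_P$ and $\varepsilon_Q$, both $|U_j(i)-F_j(i)|$ and $|W_j(i)-F_j(i)|$ are at most

$$3\kappa m_i/s_j\quad\text{if }i\le j,\qquad\qquad 3\kappa m_is_j\quad\text{if }i>j.$$

Each bound is at most $3\kappa m_i/s_i$, and their sum over $j$ is at most $9\kappa m_i/s_i$.

For fixed $i$, the values $F_{j'}(i)$ and $F_{j''}(i)$ differ for at most one block. In that case they differ by $2m_i|z_i|\le2\kappa m_i/s_i$. Using $m_i/s_i\le\sqrt{m_i}$ and $\kappa/s_i\le1/8$, we obtain

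$$|U_{\mathcal B}(i)-m_i|\le4\kappa\sqrt{m_i},\qquad W_{\mathcal B}\ge m/2,\qquad\sum_{\mathcal B}|U_{\mathcal B}(i)-W_{\mathcal B}(i)|\le20\kappa\sqrt{m_i}. \tag{18}$$

**What one message reveals.** Let an output $y$ of any channel have probability $\mu$ under $m$. Because $m_{i+1}\ge3m_i$, two geometric sums give

$$\sum_iT(y\mid i)\sqrt{m_i}\le\sum_i\min\{\sqrt{m_i},\ \mu/\sqrt{m_i}\}\le5\sqrt\mu.$$

Combine this with (18) and $\mathrm{KL}\le\chi^2$. In the sum over blocks, bound a sum of squares by the square of the sum of absolute values. Every $K$-output channel then satisfies

$$\mathrm{KL}(TU_{\mathcal B}\|Tm)\le400K\kappa^2,\qquad\sum_{\mathcal B}\mathrm{KL}(TU_{\mathcal B}\|TW_{\mathcal B})\le2\cdot10^4K\kappa^2. \tag{19}$$

**The protocol must locate the block.** Fix a successful protocol of length $N$, and put $R=2\cdot10^4NK\kappa^2\le CN/n$. Let $\mathbb P_{\mathcal B}$, $\mathbb Q_{\mathcal B}$ and $\mathbb M$ be its transcript laws for iid inputs from $U_{\mathcal B}$, $W_{\mathcal B}$ and $m$. Define the effort spent on a block by

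$$Z_{\mathcal B}=\sum_{t\le N}\mathrm{KL}(T_tU_{\mathcal B}\|T_tW_{\mathcal B}).$$

By (19), $\sum_{\mathcal B}Z_{\mathcal B}\le R$ on every transcript. The chain rule also gives $\mathrm{KL}(\mathbb P_{\mathcal B}\|\mathbb M)\le R$.

Stop the protocol just before the partial sum of $Z_{\mathcal B}$ would exceed $1/8$. This is possible because $T_t$ is determined by the earlier messages. The stopped versions of $\mathbb P_{\mathcal B}$ and $\mathbb Q_{\mathcal B}$ have divergence at most $1/8$, so their total variation is at most $1/4$ by Pinsker's inequality. Therefore

$$\mathbb P_{\mathcal B}(Z_{\mathcal B}\le\tfrac18,\ \text{decide }P)\le\mathbb Q_{\mathcal B}(\text{decide }P)+\tfrac14\le\tfrac12.$$

Since $\mathbb P_{\mathcal B}(\text{decide }P)\ge3/4$, every block satisfies

$$\mathbb P_{\mathcal B}(Z_{\mathcal B}>1/8)\ge1/4. \tag{20}$$

By averaging, some block has $\mathbb M(Z_{\mathcal B}>1/8)\le8R/M'$. Data processing on this event gives

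$$R\ge\mathrm{KL}(\mathbb P_{\mathcal B}\|\mathbb M)\ge\frac14\log\frac{M'}{8R}-\log2.$$

Thus $M'\le128Re^{4R}$. As $M'\ge cB$ and $B$ is large, we get $R\ge c\log B$, and hence $N\ge cn\log B$.

For a schedule, each $Z_{\mathcal B}$ is deterministic. Then (20) gives $R\ge M'/8$, and hence $N\ge cnB$. ∎

## F Proof of Proposition 3

**Upper bound.** On $(0,1/2]$, the ratio $\Phi(x)/x$ is continuous and nonincreasing, with values in $[V/2,1]$. Cut at $1/2$ and each time this ratio falls by a factor $1-\gamma$. Treat $[1/2,1)$ symmetrically. Since $V\ge J$, this gives at most $2+2\gamma^{-1}\log(2/J)$ pieces.

On a piece $[x',x'']\subseteq[0,1/2]$, the chord of $\Phi$ is at least $x\Phi(x'')/x''\ge(1-\gamma)\Phi(x)$. The same conclusion holds on the other half.

Let $\lambda=(1-\gamma)\lambda'$ with $\lambda'$ feasible. By (8), the linear interpolation of $G_\lambda$ between cuts is at least

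$$G_\lambda-2\gamma\Phi=(1-\gamma)G_{\lambda'},$$

which is positive somewhere. Some cut therefore has positive gap and separates the encoded classes.

**Lower bound.** Let $M$ be the largest integer with $(1-5\gamma)^{2M}\ge64J_0$. Then $M\ge c\gamma^{-1}\log(1/J_0)$. For a small $\omega>0$ and $1\le i\le M$, put

$$z_i=\tfrac14(1-5\gamma)^i,\qquad m_i=\tfrac14\omega^{M-i}.$$

Give one further symbol the remaining mass, with the contrast in $[-1/4,0)$ that makes $\sum_im_iz_i=0$. Then $J\ge m_Mz_M^2\ge J_0$.

The line $t_j(x)=z_j(\gamma m_j+(1-2\gamma)x)$ lies below $\Phi$ at $x=m_1+\dots+m_j$. By (10), the level of $(1-2\gamma)t_j$ has margin $\gamma$. The slope of this line is at least $(1-4\gamma)z_j$.

Suppose $T$ keeps this level feasible, and take $f^{(j)}$ from Lemma 6. Dividing (9) by $\gamma m_jz_j$ gives

$$O(\omega)+4f^{(j)}_j-\omega^{-1}\sum_{j<i\le M}f^{(j)}_i>1-2\gamma,$$

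where the implicit constant depends only on $M$ and $\gamma$. For small $\omega$, this forces $f_j^{(j)}\ge1/5$, and $f_i^{(j)}\le5\omega$ for $j<i\le M$.

If $T$ keeps all $M$ levels feasible, the matrix $(f_i^{(j)})_{i,j\le M}$ has entries in $[0,1]$ and determinant at least $5^{-M}-5\omega M!$. This is positive for a sufficiently small $\omega$, chosen independently of $T$. Hence $T$ has rank at least $M$, and so at least $M$ outputs. ∎
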